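\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}

\title{A sharp golden ratio bound for the longest common subsequence of renewal sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Matzinger and Torres found the order of the fluctuation of the Longest Common Subsequence (LCS) for binary sequences made of independent blocks of length $l-1$, $l$ or $l+1$, with $l$ large. Their proof rests on a lower bound for the Chv\'atal--Sankoff constant $\gamma$ of the model. We determine the best possible such bound when the blocks of one symbol are unrestricted. Fix for the blocks of zeros any law which is new better than used in expectation, for instance a constant, a geometric law or the law of Matzinger and Torres. Let the blocks of ones have an arbitrary law of finite mean, with empty blocks allowed. Then the infimum of $\gamma$ is $(\sqrt5-1)/2$. If the density $\rho$ of zeros is prescribed, the infimum is $\max_{0\le p\le1}\{p\rho+(1-p^2)(1-\rho)\}$. In particular, these are the sharp lower bounds for two independent copies of a binary renewal sequence with finite mean gap.
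\end{abstract}

\section{Introduction}

\subsection{Motivation}

For finite words $x,y$, let $L(x,y)$ be the largest length of a word which is a subsequence of both. An \emph{alignment} is a list of pairs of equal letters, one from each word, whose positions increase strictly in both words. Thus $L(x,y)$ is the largest number of pairs in an alignment.

Take $x=0011111100$ and $y=0110110110$. If we insist on aligning all four zeros, the best common subsequence is $001100$. It is better to give up two zeros and spread the long block of $x$ over three blocks of $y$:
\[
\begin{array}{c|cccccccccccc}
x&0&0&1&1&-&1&1&-&1&1&0&0\\\hline
y&0&-&1&1&0&1&1&0&1&1&0&-
\end{array}
\]
This gives $L(x,y)=8$. So zeros can be traded for ones, at a rate which depends on the block lengths. We ask which law of the block lengths makes this trade least favourable, and how short the LCS then becomes.

\subsection{Notation and history}

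Let $L_n$ be the length of the LCS of the first $n$ letters of two independent copies of a random binary sequence. The limit $\gamma=\lim \E[L_n]/n$ was introduced by Chv\'atal and Sankoff \cite{CS}. Its value is unknown for fair coin tosses, where Lueker \cite{Lu} proved $0.788\le\gamma\le0.827$. The lower bound was later improved in \cite{He}.

Matzinger and Torres \cite{MT,MT2} considered sequences whose block lengths are independent and uniform on $\{l-1,l,l+1\}$, and proved that $\mathrm{VAR}[L_n]=\Theta(n)$ for large $l$. Their starting point is the block by block alignment, which gives
\begin{equation}\label{MTbound}
\gamma\ge 1-\frac{4}{9l}.
\end{equation}
From \eqref{MTbound} they deduce that optimal alignments leave out few blocks, and the rest of their argument depends on this. Extensions to other block laws are proposed in \cite{MT,LMT}. We determine exactly how much of \eqref{MTbound} remains when the blocks of one symbol have an arbitrary law. Our results concern $\gamma$ and the optimal alignments; we make no claim about the variance.

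Lower bounds which use no structure of the sequences are studied in the theory of deletion codes, see \cite{KMTU}. Aligning only the more frequent symbol gives $1/2$. Guruswami, He and Li \cite{GHL} showed that every sufficiently large family of binary words of length $n$ contains two words with an LCS of length $(1/2+\delta)n$, for an absolute $\delta>0$. See also the recent preprint \cite{Z} on the corresponding threshold. On the other hand, Bukh, Guruswami and H\aa stad \cite{BGH} constructed, for every $\epsilon>0$, exponentially large families in which all LCS lengths are below $(2-\sqrt2+\epsilon)n$. So no argument valid for all large families can give a constant above $2-\sqrt2=0.5857\ldots$ For renewal sequences we obtain $0.6180\ldots$ and show that it cannot be improved.

Several of our tools have been used before. We average increments of the LCS as one does to construct Busemann functions in first passage percolation \cite{DH}. Recursions for the LCS and its increments underlie \cite{Lu,Ti}. The invariant measure of the reflected random walk is classical \cite[Section VI.11]{Fe}. The effect of sparse long blocks of one size was studied by Amsalu, Houdr\'e and Matzinger \cite{AHM}, and widely separated block sizes are basic to \cite{BGH}. The passage from a finite window to the limit is Alexander's argument \cite{Al}.

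\section{Model and main ideas}

Let $\mu_0,\mu_1$ be laws on $\{0,1,2,\ldots\}$ with means $m_0,m_1\in(0,\infty)$, and let $B_c$ denote a variable of law $\mu_c$. Take independent variables $B_{X1},B_{X2},\ldots$, of law $\mu_0$ for odd indices and $\mu_1$ for even indices, and put
\[
X=0^{B_{X1}}\,1^{B_{X2}}\,0^{B_{X3}}\,1^{B_{X4}}\cdots .
\]
These factors are the \emph{blocks} of $X$. A block may be empty. The $i$-th \emph{cycle} consists of blocks $2i-1$ and $2i$. Let $Y$ be an independent copy of $X$, with block lengths $B_{Yj}$.

It will be useful to give each zero a weight $\omega>0$ and each one the weight $1$. The \emph{score} of an alignment is the weight of its common subsequence. Let $\Lambda_\omega(i,j)$ be the best score for the first $i$ cycles of $X$ and the first $j$ cycles of $Y$. By Kingman's subadditive theorem, $\Lambda_\omega(n,n)/n$ converges almost surely and in mean to a constant $T_\omega$. Write $T=T_1$. Since $n$ cycles contain $(m_0+m_1+o(1))n$ letters,
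\begin{equation}\label{gammaT}
\gamma(\mu_0,\mu_1):=\lim_{n\to\infty}\frac{L_n}{n}=\frac{T}{m_0+m_1}.
\end{equation}

The law $\mu_0$ is called \emph{new better than used in expectation} (NBUE) if
\begin{equation}\label{nbue}
\E[(B_0-t)^+]\le m_0\,\Pb(B_0>t)\qquad\text{for all }t\ge0 .
\end{equation}
It is enough to check this for integer $t$.

\begin{example}
Positive constants and geometric laws on $\{1,2,\ldots\}$ are NBUE. So is the uniform law on $\{l-1,l,l+1\}$ for $l\ge2$. When $B_0=1$, the zeros of $X$ mark the epochs of a renewal process whose gaps are distributed as $1+B_1$. We then call $X$ a \emph{renewal sequence}. Every gap law on the positive integers with mean in $(1,\infty)$ arises in this way.
\end{example}

Put $g=(\sqrt5-1)/2$, and for $x>0$, $y\ge0$ define
\begin{equation}\label{defF}
F(x,y)=\max_{0\le p\le1}\{px+(1-p^2)y\}=
\begin{cases}x,& y\le x/2,\\ y+x^2/(4y),& y\ge x/2.\end{cases}
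\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
Let $\mu_0$ be NBUE. For every $m_1>0$,
\[
\inf\{\gamma(\mu_0,\mu_1):\ \mu_1\text{ has mean }m_1\}=\frac{F(m_0,m_1)}{m_0+m_1}.
\]
Consequently
\[
\inf_{\mu_1}\gamma(\mu_0,\mu_1)=\frac{\sqrt5-1}{2}.
\]
Both infima are unchanged if $\mu_1$ is required to have finite support.
\end{theorem}

The theorem splits into a lower bound and a construction.

\begin{theorem}\label{lower}
If $\mu_0$ is NBUE, then $T\ge F(m_0,m_1)$ for every $\mu_1$.
\end{theorem}

For the construction, take integers $K\ge m_1$ and $R\ge2$. Put $\epsilon=m_1/K$ and let $\nu_{K,R}$ be the law of
\begin{equation}\label{law}
\sum_{k=1}^K R^k\xi_k ,
\end{equation}
where the $\xi_k\in\{0,1\}$ are independent and $\Pb(\xi_k=1)=\epsilon R^{-k}$. This law has finite support and mean $m_1$.

\begin{theorem}\label{upper}
Let $\mu_0$ be any law with mean $m_0\in(0,\infty)$, and let $m_1,\omega,\delta>0$. For every large enough $K$, and every $R$ large enough depending on $K$, the choice $\mu_1=\nu_{K,R}$ gives
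\[
T_\omega\le F(\omega m_0,m_1)+\delta .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main} from Theorems \ref{lower} and \ref{upper}]
The first formula follows from \eqref{gammaT}, with $\omega=1$. Since $g=1-g^2$, the choice $p=g$ in \eqref{defF} gives $F(m_0,m_1)\ge g(m_0+m_1)$. This $p$ is the maximizer when $m_1=m_0/(2g)$, and then equality holds.
\end{proof}

For long blocks of zeros, empty blocks can be avoided at little cost. Thus in the model of \cite{MT}, changing the law of the ones can bring $\gamma$ from \eqref{MTbound} down to about $g$, and no further.

\begin{corollary}
Let $\mu_0$ be uniform on $\{l-1,l,l+1\}$, where $l\ge2$. The infimum of $\gamma(\mu_0,\mu_1)$ over finitely supported laws $\mu_1$ on the positive integers lies in $[g,\,g+1/l]$.
\end{corollary}

\begin{proof}
Only the upper bound needs proof. Take $m_1=l/(2g)$ and $s=l+m_1$, and add one letter to each block of ones in the construction. This raises $T$ by at most $2$. Hence the infimum is at most $(gs+2)/(s+1)=g+(2-g)/(s+1)<g+1/l$.
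\end{proof}

To approach $g$ it is necessary to treat the two symbols differently.

\begin{proposition}\label{equal}
If $\mu_0=\mu_1$, then $\gamma\ge2/3$. Here the NBUE property is not assumed.
\end{proposition}

We do not know whether $\gamma\ge g$ still holds when the two laws are different and neither is NBUE.

In the rest of this section we explain the form of $F$ and describe the optimal alignments in our examples. Section \ref{comb} proves Theorem \ref{lower} and Proposition \ref{equal}. Section \ref{events} proves Theorem \ref{upper}.

\subsection{Rare long blocks and the proportion of aligned letters}

The following heuristic suggests the law \eqref{law}. Suppose that a cycle contains on average $t$ ones, and that each cycle of either sequence contributes $f(t)=T/2$ to the LCS. Now insert a few blocks of ones which are much longer than all the existing blocks. Aligning one letter of such a block uses up $1/t$ cycles of the other sequence. The net gain is $1-f(t)/t$, and if this is negative we leave the block out. We are led to
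\[
f'(t)=\big(1-f(t)/t\big)^+,\qquad f(0)=m_0/2,
\]
whose solution is $F(m_0,t)/2$. This reasoning ignores that an alignment may steer the new blocks of $X$ onto those of $Y$. The main work in Section \ref{events} is to show that the gain from steering is negligible, even after all $K$ sizes have been inserted.

The parameter $p$ in \eqref{defF} has a direct meaning.

\begin{corollary}
Let $\mu_0$ be NBUE, $m_1>m_0/2$, $p=m_0/(2m_1)$ and $\tau>0$. Let $\mu_1=\nu_{K,R}$, with $K$ large and $R$ large depending on $K$. Almost surely, for all large $n$, every LCS of the first $n$ cycles of $X$ and $Y$ uses a proportion within $\tau$ of $p$ of the zeros in these cycles, and a proportion within $\tau$ of $1-p^2$ of the ones.
\end{corollary}

\begin{proof}
If an LCS contains $Z$ zeros, then $\Lambda_1(n,n)+(\omega-1)Z\le\Lambda_\omega(n,n)$. Take $\omega=1\pm h$ with $h>0$ small. By Theorems \ref{lower} and \ref{upper},
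\[
\pm hZ/n\le F(\omega m_0,m_1)-F(m_0,m_1)+\delta+o(1)=(\pm h+h^2/2)\,pm_0+\delta+o(1).
\]
With $\delta=h^2$ we get $Z/n=pm_0+O(h)+o(1)$. The same two theorems with $\omega=1$ give $T=pm_0+(1-p^2)m_1+O(h^2)$, which determines the number of ones.
\end{proof}

The golden ratio appears at the point where the two proportions $p$ and $1-p^2$ coincide.

\section{Combinatorics of the last blocks}\label{comb}

Write $\bar c=1-c$ for $c\in\{0,1\}$. We start with the effect of appending one block to each of two words.

\begin{lemma}\label{append}
For binary words $x,y$ and integers $t,b\ge0$,
\begin{align*}
L(xc^t,yc^b)&=\min(t,b)+L\big(xc^{(t-b)^+},yc^{(b-t)^+}\big),\\
L(xc^t,y\bar c^{\,b})&=\max\{L(xc^t,y),\,L(x,y\bar c^{\,b})\}.
\end{align*}
\end{lemma}

\begin{proof}
The first identity follows by iterating $L(xc,yc)=L(x,y)+1$. For the second, an alignment whose last pair has the symbol $c$ uses no letter of the suffix $\bar c^{\,b}$. One whose last pair has the symbol $\bar c$ uses no letter of the suffix $c^t$.
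\end{proof}

For $i,j\ge0$, let $X^i$ consist of the first $i$ blocks of $X$, and $Y^j$ of the first $j$ blocks of $Y$. Let $c,d\in\{0,1\}$ be the parities of $i,j$. They are the symbols of the next blocks. Define
\[
H_{i,j}(t)=L(X^ic^t,Y^j)-L(X^i,Y^j),\qquad V_{i,j}(t)=L(X^i,Y^jd^t)-L(X^i,Y^j).
\]
These random functions vanish at $0$ and have increments $0$ or $1$. They are independent of the lengths of the next blocks. With $b=B_{Y,j+1}$, Lemma \ref{append} gives
\begin{align}
H_{i,j+1}(t)+V_{i,j}(b)&=\min(t,b)+H_{i,j}((t-b)^+)+V_{i,j}((b-t)^+)&&\text{if }c=d,\label{same}\\
H_{i,j}(t)-H_{i,j+1}(t)&=\min\{H_{i,j}(t),V_{i,j}(b)\}&&\text{if }c\ne d.\label{diff}
\end{align}

\subsection{Mean increments}

Put $M_c(t)=\E[\min(t,B_c)]$. This function increases continuously from $0$ to $m_c$, and $dM_c(t)=\Pb(B_c>t)\,dt$.

\begin{lemma}\label{limit}
There are nondecreasing $1$-Lipschitz functions $u_0,u_1,w_0,w_1$ on $[0,\infty)$, vanishing at $0$, with the following properties. Put
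\[
\alpha_c=\E[w_c(B_c)],\qquad \beta_c=\E[u_c(B_c)],\qquad \Phi_c=u_c-w_c .
\]
Then, for $c=0,1$:
\begin{itemize}
\item[(a)] $T=2(\alpha_c+\beta_{\bar c})$;
\item[(b)] $\Phi_c(t)=M_c(t)-\alpha_c+\E[w_c(|t-B_c|)]-w_c(t)$ for all $t\ge0$;
\item[(c)] $\Phi_c$ is nondecreasing and $\Phi_c\le\beta_{\bar c}$;
\item[(d)] $w_c(t)\ge\E\big[(u_c(t)-u_{\bar c}(B_{\bar c}))\mathbf 1\{B_{\bar c}\le t\}\big]$ for all integers $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r$ be uniform on $\{0,\ldots,n^2-1\}$ and $s,s'$ uniform on $\{0,\ldots,n-1\}$, independent of each other and of $X,Y$. For $c,d\in\{0,1\}$ put
\begin{equation}\label{point}
(i,j)=\big(2(r+s)+c,\ 2(r+s')+d\big),\qquad h^n_{cd}(t)=\E[H_{i,j}(t)].
\end{equation}
Exchanging $X$ and $Y$ shows that $\E[V_{i,j}(t)]=h^n_{dc}(t)$. Replacing $i$ by $i+2$, or $j$ by $j+2$, changes the law of $(i,j)$ by at most $1/n$ in total variation. It therefore changes these expectations by at most $t/n$.

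Since $0\le h^n_{cd}(t)\le t$, there is a subsequence along which $h^n_{cd}(t)$ converges for all $c,d$ and all integers $t\ge0$. Call the limit $w_c(t)$ if $d=c$ and $u_c(t)$ if $d=\bar c$, and interpolate linearly. As the block lengths have finite means, dominated convergence lets us pass to the limit also when $t$ is replaced by an independent block length.

Taking expectations in \eqref{same} at the point \eqref{point}, we obtain
\[
u_c(t)+\alpha_c=M_c(t)+\E[w_c(|t-B_c|)]
\]
for integer $t$. Both sides are affine between consecutive integers, so (b) follows.

In \eqref{diff}, the expectation of the left side tends to $\Phi_c(t)$. The right side is nondecreasing in $t$ and at most $V_{i,j}(b)$, whose expectation tends to $\beta_{\bar c}$. This proves (c). Identity \eqref{diff} also gives $H_{i,j+1}(t)\ge(H_{i,j}(t)-V_{i,j}(b))\mathbf 1\{b\le t\}$, which proves (d).

For (a), take $d=c$ and consider $\E[L(X^{i+2},Y^{j+2})-L(X^i,Y^j)]$. The average over $r$ telescopes, so this equals $n^{-2}\E[\Lambda_1(n^2,n^2)]+O(1/n)$, which tends to $T$. We can also append the four blocks one at a time, first those of $X$ and then those of $Y$. The four expected increments tend to $\alpha_c,\beta_{\bar c},\alpha_c,\beta_{\bar c}$.
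\end{proof}

\subsection{The lower bound}

We cannot solve for $w_c$. However, it disappears from (b) after integration against the invariant measure of the reflected random walk $t\mapsto|t-B_c|$.

\begin{lemma}\label{feller}
For $c=0,1$ we have $\displaystyle\int_0^\infty\Phi_c\,dM_c=\frac{m_c^2}{2}-m_c\alpha_c$.
\end{lemma}

\begin{proof}
Drop the index $c$ and let $B'$ be an independent copy of $B$. For bounded measurable $\varphi$, the substitution $x=|t-B|$ gives
\[
\int_0^\infty\E[\varphi(|t-B|)]\,\Pb(B'>t)\,dt=\int_0^\infty\varphi(x)\big[\Pb(B'>B+x)+\Pb(x<B<B'+x)\big]dx .
\]
Exchange $B$ and $B'$ in the first probability on the right. The bracket is then seen to equal $\Pb(B>x)$ for every noninteger $x$. Hence
\[
\int_0^\infty\big(\E[\varphi(|t-B|)]-\varphi(t)\big)\,dM(t)=0 .
\]
Apply this to $\varphi=\min(w,n)$. This function is $1$-Lipschitz, so the integrand is bounded by $m$ in absolute value. Letting $n\to\infty$ gives the same identity for $w$. Now integrate (b), using $\int M\,dM=m^2/2$.
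\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We first consider the zeros. The function $\Phi_0$ is Lipschitz and nondecreasing, and it vanishes at $0$. By Fubini's theorem and \eqref{nbue},
\[
\int_0^\infty\Phi_0\,dM_0=\int_0^\infty\Phi_0'(s)\,\E[(B_0-s)^+]\,ds\le m_0\int_0^\infty\Phi_0'(s)\,\Pb(B_0>s)\,ds=m_0(\beta_0-\alpha_0).
\]
Comparing with Lemma \ref{feller}, we find
\begin{equation}\label{beta}
\beta_0\ge m_0/2 .
\end{equation}

We now consider the ones. Since $w_1$ is nonnegative and nondecreasing, $w_1(|t-b|)\le w_1(t)+w_1(b)$. So (b) gives $\Phi_1\le M_1$, while (c) gives $\Phi_1\le\beta_0$. By Lemma \ref{feller},
\[
m_1\alpha_1=\int_0^\infty(M_1-\Phi_1)\,dM_1\ge\int_0^{m_1}(x-\beta_0)^+\,dx=\frac{((m_1-\beta_0)^+)^2}{2}.
\]
By (a) and \eqref{defF},
\[
T=2\beta_0+2\alpha_1\ge2\beta_0+\frac{((m_1-\beta_0)^+)^2}{m_1}=F(2\beta_0,m_1).
\]
The function $F$ is nondecreasing in its first variable, so \eqref{beta} finishes the proof.
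\end{proof}

\begin{proof}[Proof of Proposition \ref{equal}]
Write $B,m,M$ for $B_c,m_c,M_c$. We must show that $T\ge4m/3$. Truncating the blocks cannot increase $T$, and the truncated means tend to $m$. So we may assume that $B\le b$ for some integer $b$.

Let $u,w,\alpha,\beta$ be the averages of $u_c,w_c,\alpha_c,\beta_c$ over $c$. Let $\sigma$ be the minimum of $w(t)-t/3$ over $t\in\{0,\ldots,b\}$. For such $t$, property (b) and $\E|t-B|=t+m-2M(t)$ give
\[
u(t)\ge\sigma-\alpha+\tfrac13\big(t+m+M(t)\big).
\]
By (d), $w(t)\ge\E[u(\max(t,B))]-\beta$. Since $\E[\max(t,B)]=t+m-M(t)$ and $M(\max(t,B))\ge M(t)$, we get
\[
w(t)-t/3\ge\sigma+2m/3-\alpha-\beta .
\]
At the minimizing $t$ this says $\alpha+\beta\ge2m/3$. By (a), $T\ge4m/3$.
\end{proof}

\section{High probability events}\label{events}

We now prove Theorem \ref{upper}. Fix $\delta\in(0,1]$. Deleting letters lowers the best score by at most their total weight. Hence truncating the blocks of zeros at a large length changes $T_\omega$ by at most $\delta$, whatever $\mu_1$ is. So we assume that $B_0$ is bounded, with mean at most $m_0$. Put
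\[
z=\omega m_0+\delta,\qquad f(t)=F(z,t)/2 .
\]
Since $F(z,m_1)\le F(\omega m_0,m_1)+\delta$ and $\delta$ is arbitrary, it suffices to prove that for all large $K$,
\begin{equation}\label{goal}
\limsup_{R\to\infty}T_\omega\le2f(m_1)+4\delta m_1 .
\end{equation}
By \eqref{defF}, the function $f$ is convex and satisfies
\begin{equation}\label{ode}
f(t)\ge \frac z2,\qquad f'(t)=1-\frac{f(t)}{\max(t,z/2)}\in\Big[0,\frac12\Big].
\end{equation}

Recall that $\epsilon=m_1/K$. Put $\eta=\epsilon^{3/5}$, and for $0\le k\le K$ let
\[
A_k=f(k\epsilon)+2\delta k\epsilon,\qquad C_k=\frac1{2z}+\frac{k\epsilon}{\delta z^2}.
\]
Note that $C_K$ does not depend on $K$. We take $K$ so large that
\begin{equation}\label{small}
\epsilon m_1\le\eta\le\frac{\delta z}{4},\qquad 8e^5\epsilon^{1/5}\le\frac12,\qquad (C_K+2)\eta^2+\frac{5\epsilon^2}{\delta}\le\frac{\delta\epsilon}{2}.
\end{equation}
From now on $K$ is fixed and $R$ is large. We work with the first $N=R^{3K}$ cycles. An \emph{interval} is a possibly empty set of consecutive integers in $[1,N]$.

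Following \eqref{law}, we view each block of ones as a concatenation of pieces, with one piece of length $R^k$ for each $k$ such that $\xi_k=1$. Such a piece is called a \emph{$k$-atom}.

\subsection{Numbers of zeros and of atoms}

Let $\mathcal G$ be the event that, in both $X$ and $Y$ and for every interval $I$:
\begin{itemize}
\item the zeros in the cycles of $I$ have total weight at most $z|I|+R^{1/3}$;
\item for each $k$, these cycles contain at most $(1+\epsilon)\epsilon R^{-k}|I|+R^{1/3}$ $k$-atoms.
\end{itemize}

\begin{lemma}\label{counts}
There is $c_1>0$, not depending on $R$, such that $\Pb(\mathcal G^c)\le2(K+1)N^2e^{-c_1R^{1/3}}$.
\end{lemma}

\begin{proof}
Fix a nonempty $I$, and let $b$ be an upper bound for $\omega B_0$. By Hoeffding's inequality, the first condition fails with probability at most
\[
\exp\Big(-\frac{2(\delta|I|+R^{1/3})^2}{b^2|I|}\Big)\le\exp(-8\delta R^{1/3}/b^2).
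\]
The number $Z$ of $k$-atoms is binomial, and $\E[e^{\epsilon Z}]\le\exp((\epsilon+\epsilon^2)\,\epsilon R^{-k}|I|)$. By Markov's inequality, the second condition fails for a given $k$ with probability at most $e^{-\epsilon R^{1/3}}$. Now sum over $I$, $k$ and the two sequences.
\end{proof}

\subsection{Chains of atoms}

A \emph{$k$-chain} is a sequence $(i_1,j_1),\ldots,(i_r,j_r)$ in $[1,N]^2$, strictly increasing in both coordinates, such that cycle $i_s$ of $X$ and cycle $j_s$ of $Y$ contain a $k$-atom for every $s$. Its gaps are
\[
x_s=i_{s+1}-i_s-1,\qquad y_s=j_{s+1}-j_s-1,\qquad 1\le s<r .
\]
For $v\in[-1,1]$ put $\lambda_v(x,y)=(1+v)x-(1-v)y$. Let $\mathcal J$ be the event that for every $k$, every $v\in[-1,1]$ and every $k$-chain,
\begin{equation}\label{chain}
5R^k(r-1)\le\sum_{s=1}^{r-1}\Big(\eta|\lambda_v(x_s,y_s)|+2\eta^2(x_s+y_s)\Big)+R^{k+1/3}.
\end{equation}
On this event, a chain which meets atoms frequently cannot keep to one direction.

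\begin{lemma}\label{chains}
We have $\Pb(\mathcal J^c)\le2K(2/\eta+2)N^2e^{-R^{1/3}}$.
\end{lemma}

\begin{proof}
Changing $v$ by at most $\eta$ changes $\eta|\lambda_v(x,y)|$ by at most $\eta^2(x+y)$. So it suffices to establish \eqref{chain}, with $\eta^2$ in place of $2\eta^2$, for $v$ in a grid of at most $2/\eta+2$ points.

Fix such a $v$, as well as $k$ and $(i_1,j_1)$, and put
\[
\psi(x,y)=R^{-k}\big(\eta|\lambda_v(x,y)|+\eta^2(x+y)\big).
\]
Given $r$ and the gaps, the required atoms are present with probability at most $(\epsilon R^{-k})^{2(r-1)}$. If the inequality fails for these gaps, then $\exp\big(\sum_s(5-\psi(x_s,y_s))-R^{1/3}\big)\ge1$. Hence the probability that some such chain violates the inequality is at most
\[
e^{-R^{1/3}}\sum_{r\ge1}\zeta^{r-1},\qquad\text{where}\quad \zeta=e^5\epsilon^2R^{-2k}\sum_{x,y\ge0}e^{-\psi(x,y)}.
\]
Suppose that $v\ge0$, the other case being symmetric. For fixed $y$, the values of $\lambda_v(x,y)$ are spaced at least $1$ apart. Therefore
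\[
\sum_{x,y\ge0}e^{-\psi(x,y)}\le\frac{2}{1-e^{-\eta R^{-k}}}\cdot\frac{1}{1-e^{-\eta^2R^{-k}}}\le\frac{8R^{2k}}{\eta^3}.
\]
By \eqref{small}, $\zeta\le8e^5\epsilon^{1/5}\le1/2$. Summing over $v$, $k$ and $(i_1,j_1)$ proves the lemma.
\end{proof}

\subsection{The score on these events}

Delete from $X$ and $Y$ all atoms of length greater than $R^k$. Let $S_k(I,J)$ be the best score for what remains of the cycles $I$ of $X$ and the cycles $J$ of $Y$. The next lemma is deterministic. Its parameter $\theta$ records a penalty for unequal lengths, which is what prevents steering.

\begin{lemma}\label{induction}
Let $R$ be large and assume that $\mathcal G$ and $\mathcal J$ hold. For $0\le k\le K$, all intervals $I,J$ of sizes $x,y$, and all real $\theta$,
\begin{equation}\label{Hk}
S_k(I,J)\le(A_k+C_k\theta^2)(x+y)+\theta(x-y)+R^{k+1/2}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $x+y>0$. The minimum of $C_k\theta^2(x+y)+\theta(x-y)$ over $\theta$ is $-(x-y)^2/(4C_k(x+y))$, and it is attained at a point with $|\theta|\le1/(2C_k)$.

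For $k=0$ only zeros remain. By $\mathcal G$,
\[
S_0(I,J)\le z\min(x,y)+R^{1/3}\le\frac z2(x+y)-\frac{z(x-y)^2}{2(x+y)}+R^{1/3},
\]
which gives \eqref{Hk}.

Let $k\ge1$ and assume the claim for $k-1$. Among the remaining letters, call those in $k$-atoms \emph{new} and the others \emph{old}. Write
\[
A=A_{k-1},\quad C=C_{k-1},\quad t=(k-1)\epsilon,\quad \bar m=\max(t,z/2)+\eta,\quad D=R^{k-1/2},
\]
\[
P(\theta)=A+C\theta^2+\theta,\qquad Q(\theta)=A+C\theta^2-\theta .
\]
Both $P$ and $Q$ are nonnegative, because $A\ge z/2\ge1/(4C)$. For large $R$, the old letters of a cycle weigh at most $D$, and its old and new letters together weigh at most $2R^k$. By $\mathcal G$ and \eqref{small}, the number of old ones in any interval $J'$ of cycles is at most
\begin{equation}\label{ones}
(1+\epsilon)t|J'|+2R^{k-2/3}\le\bar m|J'|+D .
\end{equation}

\medskip\noindent\emph{Step 1: alignments with no pair of two new letters.}
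Consider such an alignment of $I$ with $J$. Let $n_X,n_Y$ be the numbers of $k$-atoms in $I$ and $J$. The pairs which use a given $k$-atom are consecutive in the alignment. So the alignment splits into at most $2n_X+2n_Y+1$ consecutive groups. Each group consists either of the pairs using one $k$-atom, or of pairs of old letters.

For each group and each of the two words, look at the first and the last cycle in which the group has an old letter. Discard the pairs of the group which use an old letter of these cycles. This costs at most $4D$ per group. The remaining old letters of the group lie in the intervals $I'\subset I$ and $J'\subset J$ strictly between these cycles. The intervals belonging to different groups are disjoint.

By induction, a group of old pairs now scores at most $P(\theta)|I'|+Q(\theta)|J'|+D$. By \eqref{ones}, the group of an atom of $X$ scores at most
\[
\min(R^k,\bar m|J'|)+D\le Q(\theta)|J'|+\big(1-Q(\theta)/\bar m\big)^+R^k+D .
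\]
This inequality is clear if $Q(\theta)\ge\bar m$. Otherwise it bounds a minimum by a convex combination. Atoms of $Y$ are treated in the same way, with $P$ in place of $Q$. Altogether, for every $\theta$ the score is at most
\begin{equation}\label{step1}
P(\theta)x+Q(\theta)y+R^k\Big[\Big(1-\frac{Q(\theta)}{\bar m}\Big)^+n_X+\Big(1-\frac{P(\theta)}{\bar m}\Big)^+n_Y\Big]+5D(2n_X+2n_Y+1).
\end{equation}

\medskip\noindent\emph{Step 2: a penalty for changing direction.}
Fix $\theta$ with $|\theta|\le1/(2C)$ and put $v=2C\theta\in[-1,1]$. We apply \eqref{step1} with $\theta'=\theta\pm\eta$. Expanding,
\[
P(\theta')x+Q(\theta')y=P(\theta)x+Q(\theta)y+C\eta^2(x+y)\pm\eta\lambda_v(x,y).
\]
Define
\[
\kappa_X=f'(t)+\delta+\frac{\theta^2}{\delta z^2}+\frac{\theta}{\bar m},\qquad
\kappa_Y=f'(t)+\delta+\frac{\theta^2}{\delta z^2}-\frac{\theta}{\bar m}.
\]
These numbers are nonnegative, since $\delta+\theta^2/(\delta z^2)\ge2|\theta|/z\ge|\theta|/\bar m$. They are at most $5/\delta$, since $|\theta|\le z$. For either sign we have $Q(\theta')\ge f(t)-\theta-\eta$. By \eqref{ode} and \eqref{small},
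\[
1-\frac{Q(\theta')}{\bar m}\le\frac{\max(t,z/2)-f(t)+2\eta+\theta}{\bar m}\le f'(t)+\delta+\frac{\theta}{\bar m}\le\kappa_X .
\]
Likewise $1-P(\theta')/\bar m\le\kappa_Y$. Choosing the better sign, we see that an alignment as in Step 1 scores at most
\begin{equation}\label{step2}
\begin{split}
P(\theta)x+Q(\theta)y&+C\eta^2(x+y)-\eta|\lambda_v(x,y)|\\
&+R^k(\kappa_Xn_X+\kappa_Yn_Y)+5D(2n_X+2n_Y+1).
\end{split}
\end{equation}

\medskip\noindent\emph{Step 3: arbitrary alignments.}
Take any alignment of $I$ with $J$. If it has a pair of two new letters, let the first such pair lie in the cycles $(i_1,j_1)$. Remove all pairs which use cycle $i_1$ of $X$ or cycle $j_1$ of $Y$. Repeat until no pair of two new letters is left. This produces a $k$-chain of some length $r\ge0$, and costs at most $4R^kr$.

The remaining pairs form $r+1$ alignments as in Step 1. They live on the intervals before, strictly between and after the points of the chain. Apply \eqref{step2} to each of them, with the same $\theta$, and add the bounds.

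The removal cost and the $r+1$ constant terms $5D$ add up to at most $5R^k(r-1)+6R^k$. By \eqref{chain}, their sum with the negative terms $-\eta|\lambda_v|$ is at most $2\eta^2(x+y)+R^{k+1/3}+6R^k$. This also holds when $r=0$. Since $P,Q,\kappa_X,\kappa_Y\ge0$, we obtain
\[
\begin{split}
S_k(I,J)\le{}&P(\theta)x+Q(\theta)y+(C+2)\eta^2(x+y)\\
&+R^k(\kappa_Xn_X+\kappa_Yn_Y)+10D(n_X+n_Y)+R^{k+1/3}+6R^k .
\end{split}
\]
By $\mathcal G$ we have $R^kn_X\le(\epsilon+\epsilon^2)x+R^{k+1/3}$, and similarly for $n_Y$. Hence, for large $R$,
\[
\begin{split}
S_k(I,J)\le{}&(P(\theta)+\epsilon\kappa_X)x+(Q(\theta)+\epsilon\kappa_Y)y\\
&+\Big[(C+2)\eta^2+\frac{5\epsilon^2}{\delta}+20\epsilon R^{-1/2}\Big](x+y)+R^{k+1/2}.
\end{split}
\]
By \eqref{small}, the bracket is at most $\delta\epsilon$ for large $R$. Convexity of $f$ gives $A+\epsilon f'(t)+2\delta\epsilon\le A_k$. Therefore
\[
S_k(I,J)\le(A_k+C_k\theta^2)(x+y)+\Big(1+\frac{\epsilon}{\bar m}\Big)\theta(x-y)+R^{k+1/2}.
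\]
Put $\tilde\theta=(1+\epsilon/\bar m)\theta$. Since $\theta^2\le\tilde\theta^2$, we have proved \eqref{Hk} at $\tilde\theta$. As $\theta$ ranges over $|\theta|\le1/(2C)$, this covers all $|\tilde\theta|\le1/(2C_k)$. In particular it covers the point where the right side of \eqref{Hk} is smallest. So \eqref{Hk} holds for all real $\theta$.
\end{proof}

\subsection{From the first $N$ cycles to the limit}

The last lemma is a version of Alexander's bound \cite{Al}. We use the bounded differences inequality \cite{McD} in the following form. If a function $U$ of $n$ independent variables changes by at most $W$ when one variable is changed, then $\E[e^{s(U-\E U)}]\le e^{s^2nW^2/8}$ for all $s$.

\begin{lemma}\label{window}
Suppose that every cycle weighs at most $W$, and that $\E[\Lambda_\omega(i,j)]\le\Gamma$ whenever $i+j=N$. Then
\[
T_\omega\le\frac2N\Big(\Gamma+2W+W\sqrt{N\ln(N+1)/2}\Big).
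\]
\end{lemma}

\begin{proof}
Let $h$ be even and $n=hN/2$. The pairs of cycles used by an alignment of the first $n$ cycles lie on a monotone lattice path from $(0,0)$ to $(n,n)$. For $0\le r\le h$, let $(i_r,j_r)$ be the point of this path with $i_r+j_r=rN$. Discard the pairs which use a cycle $i_r$ of $X$ or a cycle $j_r$ of $Y$. This costs at most $2Wh$. The rest scores at most the sum $U$ of the best scores in the $h$ boxes $(i_{r-1},i_r]\times(j_{r-1},j_r]$.

There are at most $(N+1)^h$ choices for the points $(i_r,j_r)$. For a fixed choice, $\E[U]\le h\Gamma$. Also, $U$ changes by at most $W$ when one of the $hN$ cycles is changed. By Jensen's inequality and the bounded differences inequality, for every $s>0$,
\[
\E[\max U]\le h\Gamma+\frac{h\ln(N+1)}{s}+\frac{s\,hNW^2}{8}.
\]
Optimize over $s$, divide by $n$ and let $h\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
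For large $R$, every cycle weighs at most $W=2R^K$. Apply Lemma \ref{induction} with $k=K$ and $\theta=0$. For $i+j=N$ it gives
\[
\E[\Lambda_\omega(i,j)]\le A_KN+R^{K+1/2}+WN\big(\Pb(\mathcal G^c)+\Pb(\mathcal J^c)\big).
\]
By Lemmas \ref{counts} and \ref{chains}, the last term tends to $0$ as $R\to\infty$. Since $N=R^{3K}$, Lemma \ref{window} yields
\[
\limsup_{R\to\infty}T_\omega\le2A_K=2f(m_1)+4\delta m_1 .
\]
This is \eqref{goal}.
\end{proof}

\end{document}
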